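# Repeated Multimarket Contact without Fine-Tuning: Blackwell Equilibria under Independent Private Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play several prisoners' dilemmas at once and receive noisy, conditionally independent private signals. The belief-free equilibria known for this game are tuned exactly to the discount factor, and with one market such tuning is unavoidable. We ask whether multimarket contact removes the need for it. Say that the markets have a *tie* if two disjoint groups of them carry the same total temptation to defect. Given a tie, we construct a pair of finite automata that earns almost the full collusive payoff. The same pair is a Nash equilibrium for all high discount factors, all nearby signal accuracies, and all nearby payoffs that preserve the tie. Signals may be arbitrarily noisy, and no communication or correlation device is used. In particular, two identical markets suffice. When the gain from defection does not depend on the rival's action, a tie is also necessary, and deciding whether such collusion is possible is NP-complete.

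## 1 Introduction

How precisely must two firms know their environment in order to collude? We consider firms that meet in several markets, each a prisoners' dilemma (PD), and that learn about each other's prices only through noisy private signals.

Iwasaki, Sekiguchi, Yamamoto, and Yokoo (2020) show that such contact can raise per-market profits. Their strategies generalize the two-state automaton of Ely and Välimäki (2002), called EV, whose transition probabilities make the rival exactly indifferent. These probabilities are functions of the discount factor, the signal accuracy, and the payoffs. An arbitrarily small error in the discount factor destroys the equilibrium.

With one market and conditionally independent signals, no other strategy avoids this problem. Cavounidis et al. (2025) call a profile a *Blackwell equilibrium* if it is an equilibrium for all high discount factors at once. They prove that every such equilibrium of the PD defects forever.

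Our main goal is to show that a second, identical market reverses this conclusion for Nash equilibrium. One fixed pair of automata then earns almost the full collusive payoff. It remains an equilibrium for all high discount factors and for an open set of accuracies and payoffs common to the markets. To our knowledge, this effect of multimarket contact has not been considered before.

We also allow the markets to differ. It suffices that two disjoint groups of markets have the same total temptation to defect, and collusion then extends to all markets. If the gain from defection does not depend on the rival's action, this condition is necessary too. Such markets therefore admit either almost full collusion or none, according to whether their temptations have two equal subset sums.

The strategy, which we call *audited EV* (aEV), uses the tie to toss coins. A player defects in one group or the other at random, and she is indifferent between the two whatever her discount factor. All other incentives are strict. They come from a report in which each player shows, through her actions, how she computed her decision to reward or punish. The rival spot-checks this computation, and his check is part of the computation that he shows in the next round.

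## 2 Model

Two players play $M$ PDs in periods $0,1,2,\dots$. Expected payoffs in market $m$ are

| | $C$ | $D$ |
|---|---|---|
| $C$ | $1,\ 1$ | $-y_m,\ 1+x_m$ |
| $D$ | $1+x_m,\ -y_m$ | $0,\ 0$ |

where $x_m,y_m>0$ and $x_m-y_m<1$. In market $m$, each player privately receives a good or bad signal about the other's action. It is correct with probability $p_m\in(1/2,1)$, and $q_m=1-p_m$. Given the actions, signals are independent across players, markets, and periods.

A player observes only her own actions and signals. There is no communication, public randomization, or initial correlation. Players maximize average payoffs with discount factor $\delta$. Write $\theta=(p_m,x_m,y_m)_{m\le M}$. With identical markets, this is the conditionally independent case of the model of Iwasaki et al. (2020).

We call player $i$ "she" and player $j$ "he". We write $+1$ for $C$ and for a good signal, and $-1$ for $D$ and for a bad signal. A signal divided by $p_m-q_m$ is then an unbiased estimate of the action. The *estimate* of a function of several $\pm1$ variables is its multilinear extension evaluated at estimates of those variables. It is unbiased when they are independent and unbiased.

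### 2.1 Blackwell Equilibrium

**Definition 1.** A strategy pair is a *Blackwell equilibrium* if, for some $\delta_0<1$, it is a Nash equilibrium for every $\delta\in[\delta_0,1)$. The markets admit *Blackwell collusion* if, for every $\varepsilon>0$, some Blackwell equilibrium gives each player at least $(1-\varepsilon)M$ for all high $\delta$.

Since signals have full support, a Nash equilibrium strategy is optimal at every history at which its user has not herself deviated. For each fixed parameter value, changing play after one's own deviations gives a sequential equilibrium with the same outcome (Sekiguchi 1997). We do not claim that this change can be made independently of the parameters. In this respect Definition 1 is weaker than the sequential version used by Cavounidis et al.

**Definition 2 (Tie).** A *tie* is a pair of disjoint nonempty sets of markets $A,B$ such that
$$\sum_{m\in A}(x_m+y_m)=\sum_{m\in B}(x_m+y_m).$$

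### 2.2 Two Benchmarks

An equilibrium is *belief-free* if each continuation strategy is optimal against each continuation strategy of the rival at the same date (Ely, Hörner, and Olszewski 2005). Such equilibria cannot be robust to payoffs, however many markets there are.

**Proposition 1.** *Let the markets be identical, and fix $\delta$ and $p$. A pair that is a belief-free equilibrium for all $(x,y)$ in a nonempty open set always defects.*

*Proof.* Fix a continuation strategy of $j$. All continuation strategies of $i$ at that date give her the same payoff on an open set of $(x,y)$. They therefore give the same expected discounted numbers of the outcomes $CC$, $CD$, and $DC$, and hence the same payoff to $j$. So his continuation payoff does not depend on her history. By belief-freeness it does not depend on his own history either. He therefore maximizes his current payoff. ∎

The second benchmark applies the argument of Matsushima (1991) and Cavounidis et al. (2025) to our game.

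**Proposition 2.** *Suppose there are no disjoint nonempty sets $A,B$ and numbers $t_m$ between $x_m$ and $y_m$ with $\sum_A t_m=\sum_B t_m$. Then every Blackwell equilibrium defects in all markets and periods with probability one.*

*Proof.* Suppose some action is not almost surely constant. Consider the first period in which this happens, say for player $i$. Earlier actions are deterministic, so the two private histories are independent. Hence she faces the same mixture of his continuation strategies at all her on-path histories.

Two different actions therefore begin best responses to this mixture for all high $\delta$. The difference between the two payoffs is a power series in $\delta$ that vanishes on an interval, so its constant term is zero. That term has the form $\sum_A t_m-\sum_B t_m$, where $t_m>0$ is her expected gain from defecting in market $m$. This contradicts the hypothesis.

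Thus all actions are deterministic. Every signal sequence has positive probability, so his actions do not respond to hers, and she defects. ∎

## 3 Audited EV Equilibrium and Ties

**Theorem 1.** *Suppose $(A,B)$ is a tie at $\theta$, and let $\varepsilon>0$. There are a finite-automaton strategy $\sigma$, a number $\delta_0<1$, and a neighborhood $\mathcal N$ of $\theta$ with the following property. For every $\delta\in[\delta_0,1)$ and every $\theta'\in\mathcal N$ at which $(A,B)$ is a tie, $(\sigma,\sigma)$ is a Nash equilibrium and gives each player at least $(1-\varepsilon)M$.*

**Corollary 1.**

1. *Identical markets admit Blackwell collusion if and only if $M\ge2$.*
2. *Markets with $x_m=y_m$ for all $m$ admit Blackwell collusion if and only if two different sets of markets have the same sum of $x_m$. For integers $x_m$ written in binary, deciding this is NP-complete, and the answer is yes whenever $\sum_m x_m<2^M-1$.*

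*In both cases, if Blackwell collusion fails, every Blackwell equilibrium always defects.*

*Proof.* Combine Theorem 1 with Proposition 2, deleting the common elements of two sets with equal sums. Deciding whether a set of positive integers has two disjoint nonempty subsets with equal sums is NP-complete (Woeginger and Yu 1992). The sufficient condition is the pigeonhole principle. ∎

The proof of Theorem 1 has three parts. We first build a *block*, which transmits one bit and leaves a private record that can be elicited with strict incentives (Lemma 1). We then assemble blocks into rounds, and show that a suitable account deters deviations and is paid through the next state (Lemmas 2 and 3). Finally, a mixing bound (Lemma 4) prevents small errors from accumulating as $\delta\to1$.

All formulas in the strategy use the reference parameter $\theta$. Probabilities are also computed at $\theta$ unless stated otherwise.

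### 3.1 Tosses and Blocks

A *split* plays $C$ on $A$ and $D$ on $B$, or the reverse, and plays $D$ elsewhere. In a *toss*, a player chooses a split by a fair coin. From her own action $a$ and signals $\omega$ she computes
$$z=\sum_{m\in A\cup B}a_m\omega_m\log(p_m/q_m).$$
This is the log-likelihood ratio that the two players' splits coincide. Her *head* is $h=+1$ if $z$ takes its largest possible value, and $h=-1$ otherwise.

Put $\bar p=\prod_{A\cup B}p_m$, $\bar q=\prod_{A\cup B}q_m$, and $\alpha=(\bar p+\bar q)/2$. When $j$ tosses, three facts hold.

**(T1)** Both splits of $i$ give the same law of $(z_i,z_j)$ and the same expected stage payoff. Indeed, the splits coincide with probability $1/2$, and the law of all the products $a_m\omega_m$ depends only on whether they do. Her expected gain from defecting in $m\in A\cup B$ is $(x_m+y_m)/2$, so the tie equates the payoffs. *This holds at every $\theta'$ that preserves the tie.*

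**(T2)** Given both actions, $\Pr(h_j=1)\in[\bar q,\bar p]$. Averaged over his coin, it equals $\alpha$ if she splits and is smaller for any other action on $A\cup B$. To see this, let her action agree with one split exactly on a nonempty proper subset $J$, and let $J'=(A\cup B)\setminus J$. The shortfall is
$$\tfrac12\Big(\prod_Jp_m-\prod_Jq_m\Big)\Big(\prod_{J'}p_m-\prod_{J'}q_m\Big)>0.$$

**(T3)** If she splits, her belief about $z_j$ depends only on $z_i$, and $\Pr(h_j=1\mid z_i)$ is strictly increasing. We can therefore fix $\kappa$ such that $h_i\,[\Pr(h_j=1\mid z_i)-\kappa]>0$ for every $z_i$.

**Definition 3 (Block).** A *block with bit* $b\in\{\pm1\}$ lasts $L=2Mr+T$ periods.

1. The player makes $Mr$ tosses, divided into $M$ groups of size $r$.
2. In $Mr$ *echo* periods, she plays her successive heads in market 1, and $D$ elsewhere.
3. In $T$ *main* periods, she plays $b\chi_m$ in market $m$. Here $\chi_m=-1$ if all her heads in group $m$ are $+1$, an event called a *feint*, and $\chi_m=+1$ otherwise.

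Her *record* $\tau$ consists of $b$, her $Mr$ values of $z$, her market-1 signals in the echo periods, and the sum $\Omega_m$ of her main-period signals in each market $m$.

A player *follows* a block if she acts in this way for some bit. She may choose her splits by any rule, and may choose the bit as late as the first main period.

Markets outside $A\cup B$ during tosses, and outside market 1 during echoes, are idle. The rival defects there and ignores his signals, so we need only consider deviations that defect there too.

**Lemma 1.** *For each $\varepsilon\in(0,1/4)$ there are $r,T,\gamma>0$ and real functions $\varphi(\tau)$, $\mu(\tau)$, $s(\tau,\tau')$ such that the following hold when $j$ plays a block with either bit $b_j$.*

**(a)** *For any strategy of $i$, the expectation of her undiscounted block payoff plus $\varphi(\tau_j)$ is at most $-\gamma\Pr(\text{she does not follow})$. It is zero if she always follows.*

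**(b)** *If $b_j=+1$, then $\varphi(\tau_j)\le-(1-\varepsilon)ML$. If $b_j=-1$, then $\varphi(\tau_j)\ge-\varepsilon ML$.*

**(c)** *The value $\mu(\tau_j)$ depends only on his echo and main signals. If she follows with bit $b_i$, its mean given her actions is $b_i$.*

**(d)** *If she follows, the law of $\tau_j$ given her observations and $b_j$ depends only on $(\tau_i,b_j)$. Under this law, $E[s(\tau_i,\tau_j)-s(\tau,\tau_j)]\ge\gamma$ for every $\tau\ne\tau_i$. If she always follows, the unconditional mean of $s(\tau_i,\tau_j)$ is zero.*

The proof is in Appendix A.

### 3.2 The aEV Strategy

Fix the objects of Lemma 1. Encode the records and a blank symbol $\bot$ by strings of $w$ signs, and extend $s$ to strings as follows.

- Against a record, a string that does not encode a record scores $\min s-\gamma$.
- Against $\bot$, the string $\bot$ scores $0$ and every other string scores $-\gamma$.
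- All remaining values are $0$.

Let $\ell$ be a large even integer, and put
$$n=2^\ell,\qquad k=\ell+w+2,\qquad H=\ell^3(\ell+kw+\ell^3),\qquad \eta=2^{-\ell^2}.$$
Constants below do not depend on $\ell$. *Negligible* means $2^{-\Omega(\ell^3)}$.

For each $u\in\{0,\dots,n-1\}$, the strategy uses a list $\mathcal L_u$ of $k$ block positions and a function $\pi_u$ of $k$ records. We specify them after the definition.

**Definition 4 (aEV Strategy).** Each round consists of five steps.

1. *Coins.* Make $H$ tosses, and multiply the heads within successive groups of size $\ell^3$. The resulting *coins* give an index $I\in\{0,\dots,n-1\}$, a pad of $kw$ signs, and a number $U\in[0,1)$ with $\ell^3$ binary digits.
2. *Sealed blocks.* Encode the previous round's records at the positions in $\mathcal L_I$, and multiply coordinatewise by the pad. Play $kw$ blocks with these bits. In round 0, all previous records are $\bot$.
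3. *Head blocks.* Play $H$ blocks whose bits are the heads from step 1.
4. *Gate blocks.* Evaluate a fixed AND/NOT circuit on the bits of steps 2 and 3. Play one block for each gate, in topological order, with the gate's value as its bit. Distinct gates hold the digits of $I$ and of the unsealed reports $\rho^1,\dots,\rho^k$. The output is $e=+1$ if $U<\pi_I(\rho^1,\dots,\rho^k)$, computed to $\ell^3$ binary digits, and $e=-1$ otherwise. If some report is not a record, $e=+1$.
5. *Production blocks.* Play $n$ blocks with bit $e$.

The values $e=+1$ and $e=-1$ correspond to the reward and punishment states of EV.

**The account.** Write $b_i^v,b_j^v$ for the bits in block $v$. Define a function of one round's bits by
$$S=\sum_{l=1}^k\mathbf 1\{I_i=I_j\}\,s(\rho_i^l,\rho_j^l)+n\sum_{v\text{ head}}b_i^v\big(\mathbf 1\{b_j^v=1\}-\kappa\big)-nV. \tag{1}$$
Indices and reports in (1) are read from the gate blocks. The number $V$ is a sum of indicators. It counts the gates at which her bit is wrong given her bits at the gate's inputs, and the production blocks at which her bit differs from her output bit.

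Let $\hat S$ be the estimate of $S$ in which $\mu(\tau_j^v)$ stands for $b_i^v$. Player $j$'s *account* for the round is
$$Z=\sum_{\text{all }v}\varphi(\tau_j^v)+K_0\sum_{v\text{ head}}\big(\mathbf 1\{b_j^v=1\}-\alpha\big)+\eta\hat S. \tag{2}$$
By (T2), we can choose the constant $K_0$ so that, with the reward $K_0\mathbf 1\{h_j=1\}$, a split beats any other action in a toss by at least $\gamma$. Note that $|\hat S|\le2^{O(\ell)}$, and the same bound holds for each of its terms.

**The audit.** The terms of (2) that concern production block $u$ involve only that block and the output block. Call their sum $Y_u$.

The remaining terms are each $O(1)$, and each involves at most $\ell+w$ records. They come in five kinds: a value of $\varphi$, a head term, an AND test, a NOT test, and a report score. We check below that there are polynomially many in $\ell$. Number them by kind, and append zero terms to obtain $Y'_0,\dots,Y'_{\sqrt n-1}$. Put
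$$Z^{(u)}=nY_u+\sqrt n\,Y'_{u\bmod\sqrt n}.$$
Then
$$\frac1n\sum_uZ^{(u)}=Z,\qquad Z^{(u)}=n\varphi(\tau^u)+O(\sqrt n), \tag{3}$$
where $\tau^u$ is the record of production block $u$. Let $\mathcal L_u$ list the blocks involved in $Z^{(u)}$, in a fixed order for each kind, with repetitions to reach length $k$. Define
$$g=(1-2\varepsilon)nML,\qquad \Delta=2n(ML+\max|\varphi|+1),$$
$$\pi_u=\mathbf 1\{b^u=+1\}+\frac{g+Z^{(u)}}{\Delta}, \tag{4}$$
where $b^u$ is the bit in $\tau^u$. By Lemma 1(b) and (3), for large $\ell$ and any records, $\pi_u$ lies between a positive constant and $1$.

**The circuit.** The circuit checks gates of a circuit of its own size, so we must verify that the definition is not circular. To evaluate $\pi_I$, it needs only the reports and the *kind* of the selected term. It does not need that term's location.

The kind is found by comparing $I\bmod\sqrt n$ with five hard-wired integers of at most $\ell$ digits. Everything else consists of parities, lookups in tables with a constant number of entries, and polynomially many operations on numbers with $O(\ell^3)$ digits. The circuit's size is thus bounded by a polynomial in $\ell$ that does not depend on the five integers.

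Fix the numbers of AND and NOT gates at this bound, using dummy gates. These numbers determine the five integers, which determine the wiring and then the lists. A round consequently has length $\Lambda=nL+\mathrm{poly}(\ell)$. The strategy remembers at most two rounds, so it is a finite automaton.

### 3.3 Incentives

Let $j$ play aEV. Player $i$ commits a *foul* if she fails to split in step 1 or fails to follow a block. We then give her head or record a fixed default value, so that her later prescriptions remain defined. She *deviates* if she departs from Definition 4 in any way other than by her choice between the two splits. Every foul is a deviation.

Let $X_t$ be both players' records in round $t$. Fix a value $\xi$ of $X_{t-2}$ and a pure plan of $i$ for rounds $t-1,t,t+1$. For $t\le1$, this window starts at round 0 with blank records. Let $d_t$ and $f_t$ be the probabilities of a deviation and of a foul in round $t$, with $d_{-1}=f_{-1}=0$. A plan *conforms* if it never deviates. Let $G_t$ be her undiscounted payoff in round $t$, and $Z_t$ his account.

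We use one fact about parities.

**(P)** Suppose that, under some conditional law, his $H$ heads are independent and each takes either value with probability at least a positive constant. A product of $\ell^3-1$ or $\ell^3$ of them then has negligible mean. Hence each value of his coin vector has the uniform probability up to a factor $1\pm\text{negligible}$. Moreover, conditioning on the coin vector changes the law of any single head negligibly.

By (T2), this applies given her observations through step 1, whatever she does.

**Lemma 2.** *Let $\ell$ be large and $\lambda=\eta\gamma/(2n)$. There is a number $c$ with $|c|\le\mathrm{poly}(\ell)$ such that, for all $\xi$ and all plans,*
$$E[G_t+Z_t]\le c-\lambda d_t-\tfrac\gamma2(f_t-f_{t-1}).$$
*For conforming plans, the left side equals $c$.*

*Proof.* **Stage payoffs.** Apply Lemma 1(a) at the start of each block, and the choice of $K_0$ at each toss of step 1. This gives
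$$E[G_t+Z_t-\eta\hat S]\le Hc_1-\gamma f_t, \tag{5}$$
where $c_1$ is the expected payoff of a split. Equality holds if $f_t=0$.

**Plans without fouls.** Suppose for now that $f_{t-1}=f_t=0$. His echo and main signals in round $t$ affect nothing he does in that round. Given all actions in the round, they are therefore independent with their usual laws. Lemma 1(c) gives $E\hat S=ES$.

A deviation in round $t$ now implies one of three events:

- $E_1$: her sealed bits are not as prescribed;
- $E_2$: some bit in her head blocks differs from her head;
- $E_3$: $V>0$.

**Head blocks.** Consider the moment when she chooses her bit in the $l$-th head block. First omit her observations of his sealed blocks. Given the rest of her information, his heads are independent. Their probabilities are bounded away from $0$ and $1$, because a block has bounded likelihood ratios. His $l$-th head is $+1$ with probability $\Pr(h_j=1\mid z_i^l)$.

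Restoring the omitted observations multiplies this law by a function of his coins, since his previous records are independent of his heads. By (P), her belief about his $l$-th head changes negligibly. By (T3), the second sum in (1) therefore has mean at most $c_2-c_3n\Pr(E_2)$. Here $c_2=O(nH)$ is its mean when her head bits are truthful, and $c_3>0$ is a constant.

**Sealed blocks.** Let $\tilde I$ be her actual index. Let $\tilde\rho^l$ be the strings obtained by unsealing her bits with her actual pad. Put
$$S^\circ=\mathbf 1\{\tilde I=I_j\}\sum_l s(\tilde\rho^l,\rho_j^l).$$
The first sum in (1) equals $S^\circ$ outside $E_2\cup E_3$, and always differs from it by $O(\ell)$.

Condition on her observations through step 1 of round $t$ and on his bits in round $t-1$. Each of his records from round $t-1$ then has the law in Lemma 1(d), because it has not yet affected his play outside its own block. His coins are independent of these records and nearly uniform by (P).

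Now condition also on his sealed bits. For every value of his index and records, exactly one pad produces those bits. Thus, up to a factor $1\pm\text{negligible}$, his index is still uniform and independent of his records, and the law of his records is unchanged. Given his sealed bits, her observations in step 2 add no information.

Her sealed bits are determined by the information now conditioned on. By Lemma 1(d) and the extension of $s$, any incorrect choice lowers the conditional mean of $S^\circ$ by at least $\gamma/n$ minus a negligible amount. This exceeds $\gamma/(2n)$.

With correct sealed bits, the mean of $S^\circ$ would be zero. This follows from the last claim of Lemma 1(d), since the two indices are independent of round $t-1$. In round 0 it follows from $s(\bot,\bot)=0$. Hence $ES^\circ\le-\frac{\gamma}{2n}\Pr(E_1)$.

Combining these estimates, for large $\ell$,
$$\begin{aligned}E\hat S&\le c_2-\tfrac{\gamma}{2n}\Pr(E_1)-c_3n\Pr(E_2)-n\Pr(E_3)+O(\ell)\Pr(E_2\cup E_3)\\&\le c_2-\tfrac{\gamma}{2n}d_t.\end{aligned}\tag{6}$$
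For conforming plans, $E\hat S=c_2$.

**Arbitrary plans.** Modify the plan when it is first about to commit a foul, so that it commits none. This changes play through round $t$ with probability at most $f_{t-1}+f_t$. Thus (6) holds for the original plan with the extra term $2^{O(\ell)}(f_{t-1}+f_t)$.

Multiply by $\eta$ and add (5). Since $\eta2^{O(\ell)}\le\gamma/2$ for large $\ell$, the claim follows with $c=Hc_1+\eta c_2$. ∎

The next lemma shows that the account is paid through the state. Put $W_t=\Delta$ if his output in round $t$ is $+1$, and $W_t=0$ otherwise.

**Lemma 3.** *Given $X_t$ and her observations through step 1 of round $t+1$, the mean of $W_{t+1}$ is $W_t+g+Z_t+\zeta$, where $|\zeta|$ is uniformly negligible.*

*Proof.* By (P), his $I$ and $U$ are independent and uniform up to negligible error. Average (4) over $u$ and use (3). All his production bits equal his output, so the first term of (4) contributes $W_t$. Rounding errors remain negligible after multiplication by $\Delta=O(n)$. ∎

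By (T1), conforming play makes $X_t$ a Markov chain whose kernel $\Pi$ does not depend on how she chooses her splits.

**Lemma 4.** *There is $\rho_0=\Omega(n^{-2})$ such that, at all parameters near $\theta$, the kernel $\Pi^2$ contracts total variation distance by a factor $1-\rho_0$.*

*Proof.* Choose $u$ whose term $Y'_{u\bmod\sqrt n}$ is an appended zero. Then $\mathcal L_u$ contains only production block $u$ and the output block.

From any state, both outputs in the next round are $+1$ with probability at least a positive constant, by (P) and the lower bound on (4). With a further constant probability, both players' records in these two blocks take specified values. In the following round, both indices equal $u$ with probability at least $1/(2n^2)$.

Given these events, the law of the resulting state does not depend on the initial state. All rows of $\Pi^2$ therefore dominate a common measure of mass $\Omega(n^{-2})$. By continuity, they dominate half of it at nearby parameters. ∎

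**Proof of Theorem 1.** We obtain the payoff $(1-3\varepsilon)M$, which suffices since $\varepsilon$ is arbitrary. Choose a negligible $\nu>0$ with $|\zeta|\le\nu/2$. Fix $\ell$ so large that the lemmas hold and
$$\lambda>8\nu+8\nu/\rho_0,\qquad (g+c-2\nu)/\Lambda\ge(1-3\varepsilon)M. \tag{7}$$
This is possible because $\lambda=2^{-O(\ell^2)}$.

For general $(\theta',\delta)$, put $\beta=\delta^\Lambda$. Let $G_t^\delta$ be her payoff in round $t$, discounted to the start of that round. For a state $\xi$ and a three-round plan, define
$$F=E\big[G_t^\delta+\beta W_{t+1}-W_t\big],$$
and let $F^*(\xi)$ be its value when she plays aEV. If the tie is preserved, (T1) gives $F=F^*(\xi)$ *exactly* for every conforming plan.

At $(\theta,1)$, Lemma 3 gives $F=E[G_t+Z_t]+g+E\zeta$. Compare a plan with the conforming plan that agrees with it until its first deviation. The two values of $E\zeta$ differ by at most $\nu(d_{t-1}+d_t+d_{t+1})$. By Lemma 2, the inequalities
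$$F-F^*(\xi)\le-\lambda d_t-\tfrac\gamma2(f_t-f_{t-1})+2\nu(d_{t-1}+d_t+d_{t+1}), \tag{8}$$
$$|F^*(\xi)-g-c|\le2\nu \tag{9}$$
hold at $(\theta,1)$, even with $\nu$ in place of $2\nu$.

So (9) is strict, and (8) is strict for every nonconforming plan. For conforming plans, both sides of (8) are zero. By full support, whether a plan conforms does not depend on the parameters. There are finitely many states and plans, and all terms are continuous in $(\theta',\delta)$. Hence (8) and (9) hold for all $\delta$ near $1$ and all nearby $\theta'$ that preserve the tie. We may also require $\beta\ge1/2$.

Fix such parameters and any pure strategy of $i$ in the whole game. Now let $d_t$ and $f_t$ denote unconditional probabilities. Let $D_t$ be the total variation distance between the law of $X_t$ and its law under aEV, with $D_t=0$ for $t<0$. In round $t$, the evolution of this law differs from $\Pi$ by at most $d_t$. Lemma 4 gives
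$$D_t\le\sum_{t'\le t}(1-\rho_0)^{\lfloor(t-t')/2\rfloor}d_{t'},\qquad\text{so}\qquad\sum_t\beta^tD_t\le\frac2{\rho_0}\sum_t\beta^td_t.$$
By (9), the mean of $F^*(X_{t-2})$ differs from its mean under aEV by at most $4\nu D_{t-2}$.

Apply (8) given the complete history through round $t-2$, take expectations, and sum with weights $\beta^t$. The $W$ terms telescope to $-W_0$, which does not depend on her strategy. Also $\sum_t\beta^t(f_t-f_{t-1})\ge0$. Her total discounted gain over aEV is therefore at most
$$\big(-\lambda+8\nu+8\nu/\rho_0\big)\sum_t\beta^td_t\le0.$$
No pure strategy is profitable, and hence no mixed strategy is. The game is symmetric, so the aEV pair is a Nash equilibrium.

By the same telescoping and (9), its average payoff is at least
$$\frac{1-\delta}{1-\beta}(g+c-2\nu)\ge\frac{g+c-2\nu}{\Lambda}\ge(1-3\varepsilon)M.\qquad∎$$

## 4 Discussions

Under conditional independence, a player can strictly prefer to react to a signal only if she is uncertain about her rival's action. The first such uncertainty must come from an indifferent choice. With one market, that choice is between $C$ and $D$, so it balances a present gain against a future loss and depends on $\delta$. With a tie, the choice is *where* to defect. It costs nothing now, and it has no expected effect later, because each player reads her signals relative to her own split.

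Some exact relation among the payoffs is unavoidable. Suppose a profile were a Blackwell equilibrium on a full open set of market-specific payoffs. The equation $\sum_At_m=\sum_Bt_m$ in the proof of Proposition 2 would have to survive an increase in one market's $x_m$ and $y_m$. It cannot, so the profile always defects. Theorem 1 needs just one linear relation, and that relation is automatic when two markets have the same payoffs.

The proof treats each player's best-response problem separately. The players may therefore have different high discount factors, and neither needs to know the other's.

The result is qualitative. The automaton is very large, and we give no useful bound on $\delta_0$ or on the size of $\mathcal N$. Unlike the strategies of Iwasaki et al., aEV aims neither at simplicity nor at mild punishment.

### 4.1 Related literature

Bernheim and Whinston (1990) show that contact in identical markets is irrelevant under perfect monitoring. Matsushima (2001) and Kobayashi and Ohta (2012) obtain gains under public monitoring, and Iwasaki et al. (2020) do so under private monitoring. These papers concern profits at given parameters.

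For the PD with conditionally independent signals, Matsushima (2004) obtains approximate efficiency, and Sugaya (2022) proves a general folk theorem. Both use indifferences tuned to $\delta$. Cavounidis et al. (2025), the closest work, show that tuning is unavoidable in a class of games that contains the PD. Theorem 1 shows that their conclusion fails, for Nash equilibrium, in the product of two such games. Other routes to strict incentives use almost-public signals (Mailath and Morris 2002), correlated starting states (Phelan and Skrzypacz 2012), or communication (McLean, Obara, and Postlewaite 2023).

Several ingredients are borrowed. Control of the rival's value through two states is due to Ely and Välimäki (2002). The long main phase follows Matsushima (2004), and communication through actions follows Hörner and Olszewski (2006) and Sugaya (2022). A toss is a noisy jointly controlled lottery (Aumann and Maschler 1995). Feints use the idea of Kandori (2003) and Rahman (2012) that random actions make a monitor's reports testable. The score $s$ is a peer-prediction rule (Miller, Resnick, and Zeckhauser 2005), and rewarding a computation through spot checks is familiar from rational proofs (Azar and Micali 2013). Our contribution is to obtain all the randomness from a tie, and to make the audit enforce itself without an outside verifier or payments.

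## 5 Conclusions

Under conditionally independent private monitoring, multimarket contact can decide whether collusion requires exact knowledge of the discount factor. One market permits no cooperation in Blackwell equilibrium. Any collection of markets with a tie permits almost full collusion, and a tie is necessary when $x_m=y_m$ in every market. Two questions remain open: the exact condition for heterogeneous markets with $x_m\ne y_m$, and whether optimal play after one's own deviations can also be made independent of the parameters.

## A Proof of Lemma 1

We choose $r\ge2$ large, and then $T$ large. Implied constants depend on neither, except that $O_r(1)$ may depend on $r$. His echo and main signals do not affect his play within the block. They therefore have their usual independent laws given all actions and all her observations.

**Main periods.** Fix a market and omit its index. Let $\bar a\in[-1,1]$ be her average action, and let $\hat a=\Omega/(T(p-q))$ be his estimate of it. Her payoff per period against constant $C$ and constant $D$ is, respectively,
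$$u_+(\bar a)=1+x(1-\bar a)/2\ge1,\qquad u_-(\bar a)=-y(1+\bar a)/2\le0.$$
Put
$$\Psi_+=-T\max\{u_+(\hat a),1-\varepsilon/2\},\qquad \Psi_-=-T\min\{u_-(\hat a),\varepsilon/2\}.$$
By Hoeffding's inequality, $Tu_\pm(\bar a)+E\Psi_\pm$ is exponentially small in $T$, uniformly in $\bar a$. Let $l_\pm$ be the affine function of $\bar a$ that agrees with this quantity at $\bar a=-1$ and $\bar a=1$. Define
$$\psi_\pm=\Psi_\pm-l_\pm(\hat a)-\Big(1-\hat a^2+\frac{4pq}{T(p-q)^2}\Big).$$
The bracket has mean $1-\bar a^2$, which is at least $2/T$ unless her action is constant. Hence, for large $T$,
$$Tu_\pm(\bar a)+E\psi_\pm\ \begin{cases}=0&\text{if }|\bar a|=1,\\ \le-1/T&\text{otherwise.}\end{cases}\tag{10}$$
Moreover, for a constant $K$,
$$\psi_+\le-(1-\varepsilon/2)T+O(1),\qquad \psi_-\ge-\varepsilon T/2-O(1),\qquad|\psi_\pm|\le KT. \tag{11}$$

**Proof of (c).** Regard $\chi_m$ as a function of her echo actions in group $m$, and let $\hat\chi_m$ be his estimate of it. Put $\mu_m=\hat\chi_m\hat a_m$. Given her actions, the $\mu_m$ are independent with means $\chi_m\bar a_m\in[-1,1]$. Take $\mu=\mu_1$.

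**Definition of $\varphi$.** Let $\varphi$ be the sum of the following terms, minus a constant $c_0$.

1. For each market, $\psi_+$ or $\psi_-$, according to his own main action there.
2. The consistency term $\prod_m\frac{1+\mu_m}2+\prod_m\frac{1-\mu_m}2-1$.
3. For each market, $-(K+1)Tb_j\big(\mathbf 1\{\text{he feints there}\}-\alpha^r\big)$.
4. For each echo period $l$, his estimate of her action times $\mathbf 1\{h_j^l=1\}-\kappa$, minus his estimate of her stage payoff.
5. For each toss $l$, the reward $K_1(\mathbf 1\{h_j^l=1\}-\alpha)$, where $K_1$ is a large constant times $r+T\bar p^{\,r}$.

**Proof of (a).** Given all actions, her main-period payoff plus terms 1 and 2 has mean at most zero, by (10). The mean is zero if she follows. If her first departure is in the main periods, it is at most $-1/T$. Indeed, either some market's action is not constant, or the signs $\chi_m\bar a_m$ disagree and term 2 has mean $-1$.

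Suppose she always splits. Terms 3 and 5 then have mean zero, and her toss payoffs have a fixed mean. In echo period $l$, her payoff plus term 4 has conditional mean $a[\Pr(h_j=1\mid z_i^l)-\kappa]$, where $a$ is her action. By (T3), echoing her head is strictly best. Choose $c_0=O(r)$ so that following yields zero in total. This proves (a) for strategies that always split.

For any other strategy, consider the first toss at which she does not split, and compare with following from then on. By (T2), she loses a constant multiple of $K_1$ in term 5, and she cannot gain in the later terms 5. The main-period payoff together with terms 1 and 2 gives no gain. Toss payoffs, echo payoffs, and term 4 change by $O(r)$. Under either continuation, each feint has conditional probability at most $\bar p^{\,r}$, so the mean of term 3 changes by $O(T\bar p^{\,r})$. The choice of $K_1$ makes her net loss at least $1$. This proves (a).

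**Proof of (b).** By (11), whether or not he feints, terms 1 and 3 for one market sum to

- at most $-(1-\varepsilon/2)T+O(1+T\alpha^r)$ if $b_j=+1$;
- at least $-\varepsilon T/2-O(1+T\alpha^r)$ if $b_j=-1$.

All other terms total $O_r(1)+O(rT\bar p^{\,r})$. Since $\alpha<\bar p<1$, part (b) follows by taking $r$ and then $T$ large.

**Proof of (d).** Suppose she follows. Given her observations and $b_j$, the law of his vector $z_j$ is proportional to
$$\prod_l\Pr(z_j^l\mid z_i^l)\,\Pr\big(\omega_i^l\mid h(z_j^l)\big)\ \prod_m\Pr\big(\Omega_{i,m}\mid b_j\chi_m(z_j)\big), \tag{12}$$
where $\omega_i^l$ is her $l$-th echo signal. His echo and main signals are independent of $z_j$, with laws determined by $\tau_i$. So the law of $\tau_j$ depends only on $(\tau_i,b_j)$. It has full support on the records with bit $b_j$.

For each $b_j$, this law determines $\tau_i$. Since $|A\cup B|\ge2$, the score $z$ takes at least three values. Start from the vector $z_j$ with all entries minimal, and examine ratios in (12).

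- Raising entry $l$ to an intermediate value multiplies (12) by a strictly increasing function of $z_i^l$. This identifies $z_i^l$.
- Raising entry $l$ to the maximum causes no feint, because $r\ge2$. The ratio then identifies $\omega_i^l$.
- Raising all entries of group $m$ to the maximum then identifies $\Omega_{i,m}$.

Finally, the law of $\Omega_{j,1}$ identifies her main action in market 1, and hence $b_i$.

Define $s(\tau,\tau_j)=\log\Pr(\tau_j\mid\tau_i=\tau,b_j)+s_0$, where $b_j$ is read from $\tau_j$. By Gibbs' inequality, the true record is the unique maximizer of the conditional mean. There are finitely many records, so we may decrease $\gamma$ to obtain the stated gap.

The maximum equals $s_0$ minus the entropy of the conditional law. Reversing $b_i$ only reverses the signs of his sums $\Omega_{j,m}$, so this entropy does not depend on $b_i$. The law of the rest of her record does not depend on how she chooses her splits or her bit. Reversing $b_j$ only reverses the signs of her sums $\Omega_{i,m}$, which leaves the mean entropy unchanged. Taking $s_0$ equal to this mean entropy gives $Es(\tau_i,\tau_j)=0$. ∎
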